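\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Ekeland's variational principle for solution sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector and set-valued versions of Ekeland's principle produce one minimal
element, whereas a solution of a set optimization problem is a set of minimal
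elements generating the whole infimum. We prove variational principles for such
sets: near an approximate solution there is a relatively compact set which
solves the problem perturbed by a function of the distance to that very set.
The perturbation is linear in the distance for convex set-valued maps and, for
the convexified infimum, for Lipschitz functions into $\R^m$. For general
bounded maps into $\R^m$ its optimal order is $t^{2/(m+1)}$, $t^{1/m}$ or
$(\log\frac1t)^{-1/(m-1)}$, according to the solution concept.
\end{abstract}

\section{Introduction}

Let $f$ be a proper lower semicontinuous function, bounded from below, on a
complete metric space $(X,d)$. If $f(x_0)\le\inf f+\eps$ and $\lambda>0$, then
Ekeland's principle \cite{Eke} provides $\bar x$ with $f(\bar x)\le f(x_0)$,
$d(\bar x,x_0)\le\eps/\lambda$ and
\begin{equation}\label{evp}
f(\bar x)\le f(x)+\lambda d(x,\bar x)\quad\forall x\in X.
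\end{equation}
This can be read in two ways. The point $\bar x$ is minimal with respect to
(wrt) an order relation, and it also \emph{solves} the problem obtained by
perturbing $f$ with the distance to $\bar x$ itself. For a vector- or set-valued
objective these are different statements.

The first reading leads to the minimal element theorems of G\"opfert, Tammer and
Z\u alinescu \cite{GTZ}, and to the versions for set relations due to Ha
\cite{Ha}, Hamel and L\"ohne \cite{HamLoh} and Qiu \cite{Qiu}. Hamel and
Z\u alinescu \cite{HZ}, whose paper is our starting point, unified and
strengthened these results by means of the Brezis--Browder principle \cite{BB}.
Each of them yields a point which cannot be improved. Such a point gives no
information about the values which are incomparable with its own.

The second reading needs a notion of solution. In the complete lattice approach
of Heyde and L\"ohne \cite{HeyLoh} (see also \cite{Survey}), a solution is a set
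of minimizers on which the infimum is attained. The Weierstrass type theorems
for this notion assume compactness, while approximate solutions exist without
it \cite{CHRS}. There are also generic results for vector objectives \cite{Zas}
and for sequences of functions \cite{TZ}, in which the perturbation is not
explicit. To our knowledge, the passage from an approximate to an exact solution
expressed by \eqref{evp} has had no counterpart for solution sets.

In this note such a counterpart is established and its limits are determined.
Given $\Gamma:X\rightrightarrows Y$, we look for a compact set $M$, close to a
prescribed approximate solution, such that no value $\Gamma(x)$ improves on $M$
by more than $\omega(d(x,M))$. The improvement can be measured against the convex
hull of $\Gamma(M)$, against $\Gamma(M)$, or, as for set relations, against a
single value $\Gamma(x')$ with $x'\in M$. Under lower semicontinuity, $M$ then
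contains a set $S$ solving the problem perturbed by $\omega(d(\cdot,S))$
(Proposition \ref{p-sol}). For $Y=\R^m$, $m\ge2$, with the componentwise order,
the best possible order of $\omega(t)$ is as follows.
\begin{center}
\begin{tabular}{l|ccc}
comparison with & $\Gamma$ convex & $\Gamma$ a Lipschitz function & $\Gamma$ bounded\\\hline
$\conv\Gamma(M)$ & $t$ & $t$ & $t^{2/(m+1)}$\\
$\Gamma(M)$ & $t$ & $t$ is impossible & $t^{1/m}$\\
one value $\Gamma(x')$ & $t$ & $t$ is impossible & $(\log\frac1t)^{-1/(m-1)}$
\end{tabular}
\end{center}
In the first two columns $\Gamma$ need only be bounded from below. The convex
case (Theorem \ref{t-convex}) extends to infinite dimensional $Y$, and its
constants are Ekeland's up to an arbitrarily small loss. The last column is
Theorem \ref{t-general}. Theorem \ref{t-sharp} shows that for a perturbation of
smaller order there may be no solution set at all, compact or not. The middle
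column is Theorem \ref{t-lip} together with Example \ref{ex-lip}; it also gives a
principle for closed subsets of the product space $X\times\R^m$ (Corollary
\ref{c-prod}).

\section{Notation and Preliminary Results}

Throughout, $(X,d)$ is a complete metric space, $Y$ is a real normed space with
closed unit ball $B$, and $K\ne Y$ is a convex cone with $0\in K$ and positive
dual cone $K^+$. The space $\R^m$ carries the Euclidean norm. The map
$\Gamma:X\rightrightarrows Y$ may have empty values, but $\Gamma(X)\ne\emptyset$.
We put $M^\rho:=\{x\in X\mid d(x,M)\le\rho\}$. A \emph{gauge} is a nondecreasing
function $\omega:\R_+\to\R_+$ which vanishes exactly at $0$ and is continuous
there.

For $A,A'\subset Y$ set
\[
e(A,A'):=\sup_{y\in A}\dist(y,A'+K),
\]
where $e(\emptyset,A'):=0$ and $\dist(y,\emptyset):=\infty$. Thus $e(A,A')$
measures the failure of the set relation $A'\le^l_KA$, that is, of
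$A\subset A'+K$. For $x\in X$ and $\emptyset\ne M\subset X$ consider the three
\emph{gaps}
\begin{gather*}
g_1(x,M):=e(\Gamma(x),\conv\Gamma(M)),\qquad g_2(x,M):=e(\Gamma(x),\Gamma(M)),\\
g_3(x,M):=\inf_{x'\in M}e(\Gamma(x),\Gamma(x')).
\end{gather*}
One has $g_1\le g_2\le g_3$, and $g_2=g_3$ if $\Gamma$ is single-valued. Each gap
vanishes for $x\in M$ and does not increase when $M$ is enlarged. Moreover,
\begin{equation}\label{tri}
g_i(x,M')\le g_i(x,M)+\sup_{x'\in M}g_i(x',M').
\end{equation}
This follows from the triangle inequality for $e$ and, for $i=1$, from the
convexity of the distance to a convex set.

A nonempty set $M_0\subset X$ is \emph{$\eps$--optimal wrt $g_i$}, where
$\eps>0$, if $g_i(x,M_0)\le\eps$ for all $x\in X$. Given a gauge $\omega$, we are
interested in nonempty compact sets $M$ verifying

\begin{description}
\item[(E$_i$)] \quad $g_i(x,M)\le\omega(d(x,M))$ for all $x\in X$.
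\end{description}

\noindent Take $Y=\R$, $K=\R_+$, $\Gamma=\{f\}$ and $\omega(t)=\lambda t$. Then
(E$_i$) for $M=\{\bar x\}$ is \eqref{evp}, and (E$_i$) for any $M$ implies
\eqref{evp} for each minimizer $\bar x$ of $f$ on $M$.

To relate (E$_i$) to solutions, put
\[
Q_1(A):=\cl\conv(A+K),\qquad Q_2(A):=Q_3(A):=\cl(A+K),
\]
and write $x'\preceq_ix$ if $\Gamma(x)\subset Q_i(\Gamma(x'))$. A point $s$ is
minimal wrt this preorder if $x\preceq_is$ implies $s\preceq_ix$. A nonempty set
$S$ of minimal points is a \emph{solution of type $i$} for $\Gamma$ if
\begin{align*}
&\Gamma(X)\subset Q_i(\Gamma(S))&&(i=1,2),\\
&\forall x\in X,\ \exists s\in S:\ s\preceq_3x&&(i=3).
\end{align*}
Types 1 and 2 are the solutions in the sense of \cite{HeyLoh} in the lattices
$\mathcal G(Y,K)$ of closed convex upper sets and $\mathcal F(Y,K)$ of closed
upper sets. Type 3 adds the domination property wrt the set relation.

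Whenever $k$ occurs below, $\operatorname{int}K\ne\emptyset$ and $k$ is a fixed
vector with $k+2B\subset K$. The perturbed map is
\[
\Gamma_S(x):=\Gamma(x)+\omega(d(x,S))k .
\]
We use the standard scalarizing families (compare \cite[Section 2]{CHRS})
\[
\Psi_1:=\{y^*\in K^+\mid y^*(k)=1\},\qquad
\Psi_2:=\Psi_3:=\Big\{\sup_{y^*\in\Psi_1}y^*(\cdot-z)\ \Big|\ z\in Y\Big\}.
\]
Each $\psi\in\Psi_i$ is $K$--increasing and $\frac12$--Lipschitz, and
$\psi(y+tk)=\psi(y)+t$ for $t\in\R$. Furthermore,
\begin{equation}\label{scal}
A\subset Q_i(A')\iff\inf\psi(A')\le\inf\psi(A)\quad\forall\psi\in\Psi_i.
\end{equation}
Here ``$\Rightarrow$'' is clear, and ``$\Leftarrow$'' for $i=1$ is the separation
theorem. For $i=2,3$, take the function $\psi$ corresponding to $z\in A$. Then
$\inf\psi(A')\le0$, whence $z+tk\in A'+\cl K$ for all $t>0$, and so
$z\in Q_2(A')$.

\begin{proposition}\label{p-sol}
Assume that $\Gamma(X)\subset RB+K$ for some $R>0$, and that
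$f_\psi:=\inf\psi(\Gamma(\cdot))$ is lower semicontinuous for every
$\psi\in\Psi_i$. If the nonempty compact set $M$ verifies \emph{(E$_i$)}, then
there exists $S\subset M$ with $Q_i(\Gamma(S))=Q_i(\Gamma(M))$ which is a
solution of type $i$ for $\Gamma_S$.
\end{proposition}

\begin{proof}
By \eqref{scal}, the lower sections of $\preceq_i$ are closed. Let $M_*$ be the
set of minimal elements of $(M,\preceq_i)$. By compactness and Zorn's lemma,
every point of $M$ is preceded by a point of $M_*$.

Let $i\in\{1,2\}$. The numbers $v_\psi:=\min_Mf_\psi$ are finite, because
(E$_i$) forces $\Gamma(M)\neq\emptyset$. Put
\[
S:=\{s\in M_*\mid f_\psi(s)=v_\psi\text{ for some }\psi\in\Psi_i\}.
\]
Every $v_\psi$ is attained on $S$, and so $Q_i(\Gamma(S))=Q_i(\Gamma(M))$. By
(E$_i$) we have $f_\psi(x)\ge v_\psi-\frac12\omega(d(x,M))$, whence
\[
\inf\psi(\Gamma_S(x))\ge v_\psi+\tfrac12\omega(d(x,S))
\quad\forall x\in X,\ \forall\psi\in\Psi_i.
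\]
This gives $\Gamma_S(X)\subset Q_i(\Gamma_S(S))$. Assume that $x$ precedes
$s\in S$ for $\Gamma_S$. Choosing $\psi$ with $f_\psi(s)=v_\psi$, we get
$d(x,S)=0$. Hence $x\in M$ and $\Gamma_S(x)=\Gamma(x)$, and so $s$ precedes $x$
because $s\in M_*$.

Let $i=3$ and $S:=M_*$; again $Q_3(\Gamma(S))=Q_3(\Gamma(M))$. For $x\in X$ there
exists $x'\in M$ with $e(\Gamma(x),\Gamma(x'))\le2\omega(d(x,M))$, where $x':=x$
if $x\in M$. Take $s\in S$ with $s\preceq_3x'$. Then
$f_\psi(s)\le f_\psi(x)+\omega(d(x,S))$ for all $\psi$, that is, $s$ precedes $x$
for $\Gamma_S$. If in turn $x$ precedes $s'\in S$, then $s\preceq_3s'$. Hence
$s'\preceq_3s$, and so $s'$ precedes $x$.
\end{proof}

The semicontinuity assumption holds, for example, if $Y=\R^m$ and $\Gamma$ has
closed graph and bounded range, or if $K=\R^m_+$ and $\Gamma$ is a function with
lower semicontinuous components. In view of Proposition \ref{p-sol}, the
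variational principles will be stated in the form (E$_i$).

The next condition takes the place of boundedness from below.

\begin{description}
\item[(W)] \quad For every nonempty $N\subset X$ and every $\delta>0$ there is a
nonempty finite set $F\subset N$ with $g_3(x,F)\le\delta$ for all $x\in N$.
\end{description}

\begin{lemma}\label{l-w}
Condition \emph{(W)} holds in each of the following cases:

\emph{(i)} $\Gamma(X)$ is totally bounded;

\emph{(ii)} $Y=\R^m$, $K=\R^m_+$ and $\Gamma(X)\subset b+K$ for some $b\in Y$.
\end{lemma}

\begin{proof}
(i) Cover $\Gamma(X)$ by finitely many sets of diameter at most $\delta$. If
$\Gamma(x)$ and $\Gamma(x')$ meet the same members of the cover, then
$e(\Gamma(x),\Gamma(x'))\le\delta$. Choose one point of $N$ from each of the
finitely many resulting classes.

(ii) Order the upper subsets of $\mathbb N^m$ by inclusion. There is no infinite
strictly increasing sequence of such sets (Dickson's lemma), and no infinite
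antichain (Maclagan \cite{Mac}). So every family of upper sets has finitely many
maximal members, and each member is contained in one of them. Apply this to the
sets $U(x):=\{n\in\mathbb N^m\mid b+\delta n\in\Gamma(x)+K\}$, $x\in N$. Rounding
the points of $\Gamma(x)$ upwards to the grid $b+\delta\mathbb N^m$ shows that
$U(x)\subset U(x')$ implies $e(\Gamma(x),\Gamma(x'))\le\delta\sqrt m$. As
$\delta$ is arbitrary, (W) follows.
\end{proof}

\section{The Principle for Convex Set-Valued Maps}

In this section $X$ is a Banach space. The map $\Gamma$ is \emph{$K$--convex} if
\[
(1-s)\Gamma(x)+s\Gamma(x')\subset\Gamma((1-s)x+sx')+K
\quad\forall x,x'\in X,\ \forall s\in{}]0,1[.
\]
Under (W), there are $\eps$--optimal polytopes for every $\eps>0$.

\begin{theorem}\label{t-convex}
Let $\Gamma$ be $K$--convex and verify \emph{(W)}, let $i\in\{1,2,3\}$, and let
$M_0$ be compact, convex and $\eps$--optimal wrt $g_i$. Then for all
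$\lambda,\rho>0$ with $\lambda\rho>\eps$ there exists a compact convex set $M$
such that $M_0\subset M\subset M_0^\rho$ and
\[
g_i(x,M)\le\lambda\,d(x,M)\quad\forall x\in X.
\]
\end{theorem}

\begin{proof}
Write $g:=g_i$. For $x\in X$, $\emptyset\neq P\subset X$ and $s\in{}]0,1[$ one has
\begin{equation}\label{hom}
g\big(x,(1-s)x+sP\big)\le s\,g(x,P).
\end{equation}
Indeed, let $y\in\Gamma(x)$ and $x'\in P$. If $y\in\Gamma(x')+K+tB$, then
\[
y=(1-s)y+sy\in\Gamma((1-s)x+sx')+K+stB.
\]
This proves \eqref{hom} for $i=2,3$. For $i=1$ use the same computation with a
convex combination of points of $\Gamma(P)$.

Because $\eps/\lambda<\rho$, there are positive numbers $r_n,\eps_n$ $(n\ge0)$
with
\[
\eps_0=\eps,\qquad\sum\nolimits_{n\ge0}r_n\le\rho,\qquad
\sum\nolimits_{n\ge0}\eps_n/r_n\le\lambda .
\]
Put $\lambda_n:=\sum_{l<n}\eps_l/r_l$. We construct compact convex sets $M_n$ such
that $M_n\subset M_{n+1}\subset M_n^{r_n}$ and
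\begin{equation}\label{ind}
g(x,M_n)\le\lambda_nd(x,M_n)+\eps_n\quad\forall x\in X.
\end{equation}
For $n=0$, \eqref{ind} is the hypothesis. Having $M_n$, set $N:=M_n^{r_n}$. Take
$x\notin N$, and put $D:=d(x,M_n)>r_n$ and $s:=1-r_n/D$. Since $d(\cdot,M_n)$ is
convex, $(1-s)x+sM_n\subset N$. From \eqref{hom} and \eqref{ind} we get
\[
g(x,N)\le s(\lambda_nD+\eps_n)=(\lambda_n+\eps_n/D)(D-r_n)
\le\lambda_{n+1}d(x,N).
\]
For $x\in N$ the resulting inequality is trivial. By (W), there is a finite set
$F\subset N$ with $g(\cdot,F)\le\eps_{n+1}$ on $N$. The set
$M_{n+1}:=\conv(M_n\cup F)$ is compact and contained in $N$. By \eqref{tri},
\[
g(x,M_{n+1})\le\lambda_{n+1}d(x,N)+\eps_{n+1}
\le\lambda_{n+1}d(x,M_{n+1})+\eps_{n+1},
\]
which completes the construction.

The convex set $M:=\cl\bigcup_nM_n$ lies within distance $\sum_{l\ge n}r_l$ of
$M_n$ for every $n$. Hence it is compact, $M\subset M_0^\rho$, and
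$d(x,M_n)\to d(x,M)$. Since $g(x,M)\le g(x,M_n)$ and $\eps_n\to0$, the conclusion
follows from \eqref{ind}.
\end{proof}

\begin{corollary}
Let $f_1,\dots,f_m:X\to\R\cup\{+\infty\}$ be convex, lower semicontinuous, bounded
from below, and finite at a common point. For every $\lambda>0$ there exists a
compact convex set $M$ such that
\[
\forall x\in X,\ \exists\bar x\in M:\quad
f_l(\bar x)\le f_l(x)+\lambda\,d(x,M)\quad(l=1,\dots,m).
\]
\end{corollary}

\begin{proof}
Let $f:=(f_1,\dots,f_m)$, $K:=\R^m_+$ and $\Gamma(x):=\{f(x)\}\cap\R^m$. Apply
Lemma \ref{l-w}~(ii) and Theorem \ref{t-convex} with $i=3$. For $f(x)\in\R^m$, the
gap $g_3(x,M)$ is the infimum over $M$ of the lower semicontinuous function
$\|(f(\cdot)-f(x))_+\|$, and so it is attained. For the other $x$, apply what was
just proved to the points $(1-s)x+sx_0$ if their values are finite; to cover all
cases at once, one may instead replace $\Gamma$ by the map $\Gamma'$ defined as
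follows.

Assume $f\ge0$ and fix $x_0$ with $f(x_0)\in\R^m$. For $I\subset\{1,\dots,m\}$,
$I\neq\emptyset$, let $g^I$ be the gap $g_3$ associated with the subfamily
$(f_l)_{l\in I}$, and put $g:=\max_Ig^I$. Then $g$ is monotone in $M$, vanishes for
$x\in M$, and verifies \eqref{tri}, \eqref{hom} and (W), since each $g^I$ does.
These are the only properties of the gap used in the proof of Theorem
\ref{t-convex}; so that proof applies to the finite family
$\Gamma':=((f_l)_{l\in I})_I$ and gives $g(\cdot,M)\le\lambda d(\cdot,M)$. Given $x$,
take $I:=\{l\mid f_l(x)<\infty\}$ and a point $\bar x\in M$ at which $g^I(x,M)$ is
attained; if $I=\emptyset$, any $\bar x\in M$ will do.
\end{proof}

\begin{remark}\label{r-lin}
{\rm Moving $x$ towards a better point, as in \eqref{hom}, is the device behind
Robinson's error bound for convex inequalities \cite{Rob}. The linear gauge is
optimal already for $X=Y=\R$ and the convex Lipschitz function $f(x)=\log(1+e^x)$:
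testing (E$_i$) at $x=\min M-t$ gives $\liminf_{t\downarrow0}\omega(t)/t>0$.}
\end{remark}

\section{The Principle for Nonconvex Set-Valued Maps}

We use the following minimal element theorem from \cite[Section 3]{HZ}.
\emph{If, in a preordered metric space, every decreasing sequence is Cauchy and
has a lower bound, then every point is preceded by a point $\bar w$ such that
$w\preceq\bar w$ implies $w=\bar w$.} It will be applied to the family
$\mathcal K$ of compact subsets of $X$ containing a given nonempty compact set
$M_0$, endowed with the Hausdorff metric $d_H$.

\begin{lemma}\label{l-hyper}
Let $v,\rho>0$, and let $V:\mathcal K\to\R$ be nondecreasing wrt inclusion, with
$V\le V(M_0)+v$. Then there exists $M\in\mathcal K$ such that $M\subset M_0^\rho$
and
\[
V(M\cup\{x\})-V(M)\le(v/\rho)\,d(x,M)\quad\forall x\in X.
\]
\end{lemma}

\begin{proof}
Set $M'\preceq M$ if $M'\supset M$ and $(v/\rho)d_H(M',M)\le V(M')-V(M)$. A
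$\preceq$--decreasing sequence $(M_n)$ is Cauchy because $V$ is bounded. Its limit
$\cl\bigcup_nM_n$ is compact, and it is a lower bound because $V$ is
nondecreasing. Hence there is a minimal $M\preceq M_0$. Then $d_H(M,M_0)\le\rho$,
and $M\cup\{x\}\not\preceq M$ for $x\notin M$.
\end{proof}

Consider the gauges
\[
\omega_1(t):=t^{2/(m+1)},\qquad\omega_2(t):=t^{1/m},\qquad
\omega_3(t):=\big(\log(1+1/t)\big)^{-1/(m-1)},
\]
the last one for $m\ge2$ only, with $\omega_3(0):=0$.

\begin{theorem}\label{t-general}
Let $Y=\R^m$, $\Gamma(X)\subset B$, $\rho>0$, and let $M_0$ be compact and
$\eps$--optimal wrt $g_i$. There exists a compact set $M$ with
$M_0\subset M\subset M_0^\rho$ such that, for all $x\in X$,

\emph{(i)} $g_1(x,M)\le C\omega_1(\eps\,d(x,M)/\rho)$ if $i=1$;

\emph{(ii)} $g_2(x,M)\le C\omega_2(\eps\,d(x,M)/\rho)$ if $i=2$ and
$\operatorname{int}K\ne\emptyset$;

\emph{(iii)} $g_3(x,M)\le C\omega_3(d(x,M)/\rho)$ if $i=3$, $m\ge2$ and
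$K=\R^m_+$.

\noindent The constant $C$ depends only on $m$ and, in \emph{(ii)}, on $K$.
\end{theorem}

\begin{proof}
Fix $y_0\in\Gamma(M_0)$. All gaps to members of $\mathcal K$ are at most $2$, and
so we may assume that $\eps\le2$. In each case we apply Lemma \ref{l-hyper} to a
suitable $V$.

(i) Put $Q(M):=Q_1(\Gamma(M))$ and $V(M):=\vol\big((Q(M)+2B)\cap3B\big)$. The convex
set $P:=Q(M_0)+2B$ contains $y_0+2B$. Hence
\[
Q(M)+2B\subset P+\eps B\subset y_0+(1+\eps/2)(P-y_0).
\]
The ball $3B$ is also contained in its image under this homothety. So
$V(M)\le(1+\eps/2)^mV(M_0)$, and we may take $v=c'\eps$ with $c'=c'(m)$.

Let $y\in\Gamma(x)$ and $\gamma:=\dist(y,Q(M))>0$. There is a unit vector $u$ with
$\langle u,\cdot-y\rangle\le-\gamma$ on $Q(M)$. The cap
$\{y+w\mid\|w\|\le2,\ \langle u,w\rangle>2-\gamma\}$ is contained in
$(Q(M\cup\{x\})+2B)\cap3B$ and misses $Q(M)+2B$. It contains an open cone of height
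$\gamma$ and base radius $\sqrt{2\gamma}$. Therefore
\[
V(M\cup\{x\})-V(M)\ge c\,g_1(x,M)^{(m+1)/2}
\]
with $c=c(m)>0$, and the assertion follows.

(ii) Put $Q(M):=Q_2(\Gamma(M))$ and $V(M):=\vol(Q(M)\cap3B)$. We have
$Q(M)\subset Q(M_0)-\eps k$. The set $(Q(M_0)-\eps k)\setminus Q(M_0)$ meets each
line parallel to $k$ in a set of length at most $\eps\|k\|$, and so we may again
take $v=c'\eps$. If $y\in\Gamma(x)$ and $\gamma:=\dist(y,Q(M))$, then
$y+\{w\in K\mid\|w\|<\gamma\}$ is contained in $Q(M\cup\{x\})\cap3B$ and misses
$Q(M)$. Hence $V(M\cup\{x\})-V(M)\ge\vol(K\cap B)\,g_2(x,M)^m$.

(iii) For $j\ge0$ let $G_j:=2^{-j}\mathbb Z^m\cap[-1,1]^m$, a grid with
$n=2^{j+1}+1$ points on each side, and let $\nu_j$ be the number of its upper
subsets. Each of the $n^{m-2}$ parallel planar slices of an upper set is
determined by a lattice path of length $2n$. So $\nu_j\le4^{n^{m-1}}$. Put
$U_j(x):=G_j\cap(\Gamma(x)+K)$ and
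\[
V(M):=\sum\nolimits_{j\ge0}2^{-j}\nu_j^{-1}\operatorname{card}\{U_j(x)\mid x\in M\};
\]
we may take $v=2$. Let $\gamma:=g_3(x,M)>0$, and let $j\ge0$ be the least integer
with $2^{-j}\sqrt m<\gamma$. Then $2^j\le2\sqrt m/\gamma$. By rounding upwards,
$U_j(x)=U_j(x')$ implies $e(\Gamma(x),\Gamma(x'))\le2^{-j}\sqrt m$. Hence
$U_j(x)\ne U_j(x')$ for all $x'\in M$, and so
\[
V(M\cup\{x\})-V(M)\ge2^{-j}\nu_j^{-1}\ge\exp(-c\gamma^{1-m})
\]
with $c=c(m)>0$. For the set $M$ from Lemma \ref{l-hyper} we obtain
$1+\rho/d(x,M)\le3\exp(c\gamma^{1-m})$. Since $\gamma\le2$, this gives
$\log(1+\rho/d(x,M))\le(c+2^{m-1}\log3)\gamma^{1-m}$, which is the assertion.
\end{proof}

\begin{remark}
{\rm The function $V$ in (ii) is a form of the hypervolume indicator of Zitzler
and Thiele \cite{ZT}; here it serves as the monotone function in a
Brezis--Browder argument. In (i) and (ii) the coefficient of the gauge becomes
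arbitrarily small when $\eps/\rho$ is small.}
\end{remark}

Our counterexamples have a common form. Let $X=\{s_0<s_1<\cdots\}\subset\R$ with
$s_n\to\infty$; this space is complete and its compact subsets are finite. Put
\[
\gamma_n:=g_i(s_n,\{s_0,\dots,s_{n-1}\})\quad(n\ge1).
\]
If $M$ is finite and $s_{n-1}=\max M$, then
\begin{equation}\label{next}
g_i(s_n,M)\ge\gamma_n,\qquad d(s_n,M)=s_n-s_{n-1}.
\end{equation}
So no nonempty compact set verifies (E$_i$) if $\gamma_n>\omega(s_n-s_{n-1})$ for
all $n$.

\begin{theorem}\label{t-sharp}
Let $Y=\R^m$, $K=\R^m_+$ and $i\in\{1,2,3\}$, with $m\ge2$ if $i=3$. Let $\omega$ be
a gauge with $\liminf_{t\downarrow0}\omega(t)/\omega_i(t)=0$. There exist a closed
discrete set $X\subset\R$ and $\Gamma:X\rightrightarrows B$ with nonempty finite
values, single-valued if $i\le2$, such that no nonempty compact set verifies
\emph{(E$_i$)}, and no set $S\subset X$ is a solution of type $i$ for $\Gamma_S$.
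\end{theorem}

\begin{proof}
Consider the cubes $W_j:=[4^{-j},2\cdot4^{-j}]^m\subset B$, $j\ge m$. Each coordinate
of a point in an earlier cube exceeds each coordinate of a point in $W_j$ by at
least $4^{-j}$. Put
\[
N_1(\gamma):=\gamma^{-(m+1)/2},\qquad N_2(\gamma):=\gamma^{-m},\qquad
N_3(\gamma):=\exp(\gamma^{1-m}).
\]
We claim that there is $a_j>0$ such that, for all sufficiently small
$\gamma\le4^{-j}$, one can list at least $N_i(a_j\gamma)$ nonempty finite subsets of
$W_j$ (singletons if $i\le2$) with the following property. Each of them has gap
$g_i$ at least $\gamma$ to the family formed by its predecessors and any subsets of
the earlier cubes.

For $i=2$, list the points of $W_j\cap\gamma\mathbb Z^m$ by nonincreasing coordinate
sum. If $y'$ comes before $y$, then $y'-y$ has a coordinate which is at least
$\gamma$, and so $\dist(y,y'+K)\ge\gamma$. The same holds for $y'$ in an earlier
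cube.

For $i=3$, the coordinate sum takes $O(1/\gamma)$ values on this grid. Hence it is
constant on a subset $L$ having at least $c\gamma^{1-m}$ points, with $c>0$
independent of $\gamma$. List the nonempty subsets of $L$ by nondecreasing
cardinality. If $A'$ comes before $A$, there is $y\in A\setminus A'$, and
$\dist(y,A'+K)\ge\gamma$ as before.

For $i=1$, let $b:=(1,\dots,1)$. There are a nonempty open interval
$I\subset{}]0,\sqrt m]$ and a nonempty relatively open subset $\Omega$ of the unit
sphere such that $b-I\Omega\subset W_j$. For each $r\in I\cap\gamma\mathbb N$ choose
at least $c\gamma^{-(m-1)/2}$ points in $b-r\Omega$ whose squared mutual distances
are at least $2\sqrt m\,\gamma$. List all these points by nondecreasing $r$. Let
$y=b-ru$ be one of them; then $u\in K=K^+$. A predecessor $y'$ on the same sphere
satisfies
\[
\langle u,y'-y\rangle=\|y'-y\|^2/(2r)\ge\gamma.
\]
The inequality $\langle u,y'-y\rangle\ge\gamma$ also holds for $y'$ on a smaller
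sphere or in an earlier cube. It passes to the convex hull of all these $y'$ plus
$K$. This proves the claim.

By the assumption on $\omega$, we can choose $t_j>0$ so small that the claim
applies to $\gamma:=\omega_i(t_j)/a_j$, and such that $\|k\|\omega(t_j)<\gamma$. The
corresponding list has at least $N_i(\omega_i(t_j))\ge1/t_j$ members. Join the
lists for $j=m,m+1,\dots$ into one sequence $(A_n)_{n\ge0}$. Set $s_0:=0$, set
$s_n:=s_{n-1}+t_j$ if $A_n\subset W_j$, and put $\Gamma(s_n):=A_n$. Then
$s_n\to\infty$ and
\[
\gamma_n>\|k\|\,\omega(s_n-s_{n-1})\quad\forall n\ge1.
\]
Since $\|k\|\ge1$, the first assertion follows from \eqref{next}.

A solution $S$ of type $i$ for $\Gamma_S$ satisfies
$g_i(x,S)\le\|k\|\omega(d(x,S))$ for all $x$. By \eqref{next} it is infinite, and
so it contains two points whose values lie in different cubes. The perturbation
vanishes at both, and the later one strictly precedes the earlier one. This
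contradicts the minimality of the points of $S$.
\end{proof}

\begin{example}\label{ex-inf}
{\rm Let $\omega$ be any gauge.

(a) Theorem \ref{t-general} has no analogue in infinite dimensions. Let
$\dim Y=\infty$ and $K=\{0\}$. Choose unit vectors $e_n$ $(n\ge1)$, each at distance
$1$ from the span of the earlier ones. Put $s_n:=\sum_{l=1}^n1/l$,
$\Gamma(s_0):=\{0\}$ and $\Gamma(s_n):=\{2\omega(1/n)e_n\}$. The range is compact and
$\gamma_n\ge2\omega(1/n)$, so (E$_1$) fails for every compact set. Thus convexity
cannot be omitted from Theorem \ref{t-convex}, whatever the gauge. For
$\omega(t)=t$ this function is Lipschitz.

(b) In Theorem \ref{t-general}~(ii) and (iii), boundedness from below is not
enough. Take $K=\R^2_+$, numbers $t_j>0$ with $\omega(t_j)<2^{-j}$, and integers
$n_j\ge1/t_j$. For $j=1,2,\dots$ list the points $(l,2^{-j})$,
$l=n_j,n_j-1,\dots,0$, with spacing $t_j$ in $X$. For $i=2$ the gaps in the $j$th
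list are at least $2^{-j}$.}
\end{example}

\section{Some Technical Results on Nested Convex Sets}

For Lipschitz functions, volume has to be replaced by an estimate of length,
Proposition \ref{p-length} below. Such estimates go back to Manselli and Pucci
\cite{MP} and to the theory of self-contracted curves \cite{DDDL,DDD}, from which
we take the idea of following the growth of an averaged support function. We need
a version with an arbitrarily small constant $\theta\in{}]0,1]$, and we include
its proof. The number $\theta$ is fixed in this section.

Let $\delta\ge0$. A \emph{$\delta$--chain} in a Euclidean space with unit ball $B$
consists of numbers $t_0<\dots<t_N$, points $z_0,\dots,z_N$ and vectors
$u_1,\dots,u_N\in B$ such that, with $\Delta_n:=t_n-t_{n-1}$,
\begin{equation}\label{chain}
\|z_n-z_l\|\le t_n-t_l,\qquad
\langle u_n,z_n-z_l\rangle\ge\theta\Delta_n-\delta(t_n-t_l)\qquad(0\le l<n\le N).
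\end{equation}
Its \emph{duration} is $T:=t_N-t_0$ and its diameter is $D:=\max\|z_n-z_l\|$. For
$N\ge1$ we also put
\[
E:=\max\{\langle u_n,z_j-z_n\rangle+\theta\Delta_n\mid1\le n\le N,\ 0\le j\le N\}.
\]
Every block $[p,q]$ of consecutive indices is again a $\delta$--chain. If
$\|w\|=1$ and $|\langle u_n,w\rangle|\le\delta'$ for all $n$, then projecting the
$z_n$ and $u_n$ orthogonally onto $w^\perp$ gives a $(\delta+\delta')$--chain.
Consider the assertion

\begin{description}
\item[(P$_m$)] \quad there is $a\in{}]0,\theta/2]$ such that $D\ge aT$ for every
$a$--chain in dimension $m$.
\end{description}

\begin{lemma}\label{l-over}
Let $m\ge1$ and let \emph{(P$_{m-1}$)} hold with the constant $a$. For every $b>0$
there exists $\eta\in{}]0,1]$ such that every $(a/2)$--chain in dimension $m$ with
$N\ge1$ and $D\ge bT$ satisfies $E\ge\eta T$.
\end{lemma}

\begin{proof}
Otherwise, after translating and scaling, there is a sequence of such chains with
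$t_0=0$, $T=1$, $z_0=0$ and $E\to0$. Their meshes tend to $0$ because
$\theta\Delta_n\le E$. The piecewise affine functions $\zeta$ on $[0,1]$ with
$\zeta(t_n)=z_n$ are $1$--Lipschitz. Along a subsequence they converge uniformly to
a $1$--Lipschitz function $z$, which is nonconstant since $D\ge b$. Take
$s\in{}]0,1[$ at which $v:=z'(s)$ exists and is nonzero, and put
$\sigma:=a\|v\|/6$. Fix a sufficiently small $r>0$, and then a chain so far along
the subsequence that its mesh is at most $r/2$, $E\le\sigma r$, and
\[
\|\zeta(t)-z(s)-(t-s)v\|\le\sigma r\quad\forall t\in[s-2r,s+2r]\subset[0,1].
\]
Consider the block of those $n$ with $|t_n-s|\le r$; its duration is at least $r$.
For these $n$ we have
\[
\langle u_n,\zeta(t_n\pm r)-z_n\rangle\le E\le\sigma r,\qquad
\|\zeta(t_n\pm r)-z_n\mp rv\|\le2\sigma r.
\]
Hence $|\langle u_n,v\rangle|\le3\sigma=a\|v\|/2$. The projection of the block onto
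$v^\perp$ is therefore an $a$--chain in dimension $m-1$. Its diameter is at most
$2\sigma r<ar$, contradicting (P$_{m-1}$).
\end{proof}

\begin{lemma}\label{l-diam}
Assertion \emph{(P$_m$)} holds for every $m\ge0$.
\end{lemma}

\begin{proof}
In dimension $0$, every $(\theta/2)$--chain has $N=0$ by \eqref{chain}. Assume that
(P$_{m-1}$) holds with the constant $a$. Take $\eta$ from Lemma \ref{l-over} for
$b:=a/2$, and set
\[
\kappa:=\frac\eta8,\qquad
c:=\min\Big\{a,\frac{\kappa^{m+1}(a/2)^m}{m!\,\vol B}\Big\},\qquad
\delta:=\min\Big\{\frac\eta2,\frac c3\Big\}\le\frac a2 .
\]
Given a $\delta$--chain in dimension $m$, put $\ell_n(u):=\langle u,z_n\rangle+\delta t_n$
and $h_n:=\max_{l\le n}\ell_l$. The functions $h_n$ are convex and nondecreasing in
$n$, and $h_N-h_0\le D+\delta T$ on $B$. By \eqref{chain},
\begin{equation}\label{new}
\ell_n(u_n)\ge h_{n-1}(u_n)+\theta\Delta_n .
\end{equation}

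Let $D_{pq}$ be the diameter of the block $[p,q]$. Starting from $p=0$, let $q>p$ be
the first index with $D_{pq}<a\tau$, where $\tau:=t_q-t_p$, and then start again from
$q$. This divides the chain into such \emph{full} blocks and a remainder whose
duration is at most $D/a$. We claim that each full block satisfies
\begin{equation}\label{gain}
\frac1{\vol B}\int_B(h_q-h_p)\ge c\tau .
\end{equation}

First, for every unit vector $w$ there is $n\in{}]p,q]$ with
$|\langle u_n,w\rangle|>a/2$; otherwise the projection onto $w^\perp$ would contradict
(P$_{m-1}$). Choosing $w$ repeatedly orthogonal to the vectors already found, we get
$m$ of these $u_n$ which span, together with $0$, a simplex $\Sigma\subset B$ of volume
at least $(a/2)^m/m!$.

Next, $D_{pq}\ge a(t_{q-1}-t_p)$ by the choice of $q$, and
$D_{pq}\ge(\theta-\delta)\Delta_q\ge a\Delta_q$ by \eqref{chain}. So
$D_{pq}\ge a\tau/2$. Lemma \ref{l-over} provides $\bar n\in{}]p,q]$ and $j\in[p,q]$ with
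$\langle u_{\bar n},z_j-z_{\bar n}\rangle+\theta\Delta_{\bar n}\ge\eta\tau$. The concave
function $\varphi:=\ell_j-h_p$ satisfies $\varphi(0)\ge0$ and, by \eqref{new},
\[
\varphi(u_n)\ge\langle u_n,z_j-z_n\rangle+\theta\Delta_n-\delta\tau\quad(p<n\le q).
\]
Consequently $\varphi\ge-(a+\delta)\tau\ge-\tau$ on $\Sigma$, and
$\varphi(u_{\bar n})\ge4\kappa\tau$. On the simplex
$(1-\kappa)u_{\bar n}+\kappa\Sigma\subset B$ we thus have
$\varphi\ge4\kappa(1-\kappa)\tau-\kappa\tau\ge\kappa\tau$. Since
$h_q-h_p\ge\max\{\varphi,0\}$, \eqref{gain} follows.

Summing \eqref{gain} over the full blocks and adding the remainder, we get
$cT\le2D+\delta T$. Hence $D\ge\delta T$, and (P$_m$) holds with the constant $\delta$.
\end{proof}

\begin{proposition}\label{p-length}
There exists $C=C(m,\theta)$ with the following property. If
$P_0\subset\dots\subset P_N\subset\R^m$ are convex sets, $z_n\in P_n$ for
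$0\le n\le N$, and
\[
\dist(z_n,P_{n-1})\ge\theta\|z_n-z_{n-1}\|>0\quad(1\le n\le N),
\]
then $\sum_{n=1}^N\|z_n-z_{n-1}\|\le C\dist(z_N,P_0)$.
\end{proposition}

\begin{proof}
Let $N\ge1$ and $t_n:=\sum_{l=1}^n\|z_l-z_{l-1}\|$. By separation, there are unit
vectors $u_n$ with $\langle u_n,z_n-y\rangle\ge\theta\Delta_n$ for all $y\in P_{n-1}$.
So we have a $0$--chain. By Lemmas \ref{l-diam} and \ref{l-over}, there is
$\eta=\eta(m,\theta)>0$ such that every block $[p,q]$ with $p<q$ contains indices $j$
and $n>p$ for which
\[
\langle u_n,z_j-y\rangle\ge\langle u_n,z_j-z_n\rangle+\theta\Delta_n
\ge\eta(t_q-t_p)\quad\forall y\in P_p.
\]
Hence
\begin{equation}\label{esc}
\max_{p\le j\le q}\dist(z_j,P_p)\ge\eta(t_q-t_p).
\end{equation}

Take an arbitrary point of $P_0$ as the origin; it suffices to show that
$t_N\le C\|z_N\|$. Put $r_n:=\|z_N\|+t_N-t_n$. Then $0<\theta\Delta_n\le\|z_n\|\le r_n$,
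and so $r_{n-1}\le(1+1/\theta)r_n$, for $n\ge1$. Set $p_0:=N$. As long as
$r_0\ge2r_{p_{l-1}}$, let $p_l$ be the largest index with $r_{p_l}\ge2r_{p_{l-1}}$. We
obtain $p_0>\dots>p_J$ with $r_{p_l}\le(2+2/\theta)r_{p_{l-1}}$ and $r_0<2r_{p_J}$.
Therefore
\[
t_N\le r_0\le2(2+2/\theta)^J\|z_N\|,
\]
and it remains to bound $J$.

By \eqref{esc}, the block $[p_l,p_{l-1}]$ contains a point $w_l$ with
$\dist(w_l,P_{p_l})\ge\eta r_{p_l}/2$; also $\|w_l\|\le r_{p_l}$. For $l'>l$, the convex
set $P_{p_l}$ contains $0$ and $w_{l'}$, hence also $(r_{p_l}/r_{p_{l'}})w_{l'}$. So the
points $w_l/r_{p_l}\in B$, $1\le l\le J$, have mutual distances at least $\eta/2$. It
follows that $J\le(1+4/\eta)^m$.
\end{proof}

\section{The Principle for Lipschitz Functions and in Product Spaces}

\begin{theorem}\label{t-lip}
Let $f:X\to\R^m$ be $L$--Lipschitz, $\Gamma=\{f\}$ and $0<\lambda\le L$. Let $M_0$ be
compact and $\eps$--optimal wrt $g_1$. Then there exists a compact set $M$ such that
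$M_0\subset M\subset M_0^{C\eps/\lambda}$, where $C=C(m,\lambda/L)$, and
\[
\dist\big(f(x),\conv f(M)+K\big)\le\lambda\,d(x,M)\quad\forall x\in X.
\]
In particular, for every $y^*\in K^+$ the function
$y^*\circ f+\lambda\|y^*\|d(\cdot,M)$ attains its minimum over $X$ at a point of $M$.
\end{theorem}

\begin{proof}
Write $g:=g_1$. Having the compact set $M_{n-1}\supset M_0$, let
\[
Z_n:=\{x\in X\mid g(x,M_{n-1})>\lambda d(x,M_{n-1})\}.
\]
If $Z_n=\emptyset$, stop. Otherwise, since $g(\cdot,M_{n-1})\le\eps$, we can choose
$x_n\in Z_n$ with
\[
g(x_n,M_{n-1})\ge\tfrac12\sup\nolimits_{x\in Z_n}g(x,M_{n-1}).
\]
Put $M_n:=M_{n-1}\cup\{x_n\}$, and fix a point of $M_{n-1}$ nearest to $x_n$, called
its parent. With $C$ from Proposition \ref{p-length} for $\theta:=\lambda/L$, we claim
that
\begin{equation}\label{branch}
\lambda\,d(x_n,M_p)\le C\,g(x_n,M_p)\quad(0\le p<n).
\end{equation}
Follow the parents of $x_n$ until $M_p$ is reached. This gives indices
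$p=n_0<n_1<\dots<n_N=n$, a point $v_0\in M_p$ and points $v_l=x_{n_l}$ $(l\ge1)$ such
that $v_{l-1}$ is the parent of $v_l$. Put $z_l:=f(v_l)$ and $P_l:=\conv f(M_{n_l})+K$.
Then
\[
\lambda d(v_l,v_{l-1})<g(v_l,M_{n_l-1})\le\dist(z_l,P_{l-1})
\le\|z_l-z_{l-1}\|\le Ld(v_l,v_{l-1}).
\]
So Proposition \ref{p-length} applies, and
$\lambda d(v_N,v_0)\le\sum_l\|z_l-z_{l-1}\|\le C\dist(z_N,P_0)$. This is \eqref{branch}.

Let $M:=\cl\bigcup_nM_n$. Taking $p=0$ in \eqref{branch} gives
$M\subset M_0^{C\eps/\lambda}$, which finishes the proof if the construction stops.
Assume that it does not. The sequence $(f(x_n))$ is bounded in $\R^m$, hence totally
bounded. Therefore
\begin{equation}\label{small}
\sup\nolimits_{n>p}g(x_n,M_p)\to0\quad(p\to\infty).
\end{equation}
By \eqref{branch}, $\sup_nd(x_n,M_p)\to0$ as well, and so $M$ is compact.

Suppose that $g(x,M)>\lambda d(x,M)$ for some $x$. Since $d(x,M_n)\to d(x,M)$ and
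$g(x,M_n)\ge g(x,M)$, we have $x\in Z_n$ for all large $n$. For these $n$,
$g(x_n,M_{n-1})\ge\frac12g(x,M)>0$, contradicting \eqref{small}.
\end{proof}

If $f(X)\subset RB+K$, then every singleton is $\eps$--optimal for some $\eps$. So no
upper bound on $f$ is needed. The constant $C$ comes from a compactness argument and
is not explicit.

The Lipschitz assumption disappears if distances are measured in the product space.
The next result applies to the graph, or the epigraph, of a set-valued map as soon as
it is closed. Its boundedness hypothesis is the quasi $K$--boundedness used in
\cite{HZ}.

\begin{corollary}\label{c-prod}
Let $\mathcal A\subset X\times(RB+K)$ be closed in $X\times\R^m$, where $R>0$, and let
$0<\lambda\le1$. Every point of $\mathcal A$ belongs to a compact set
$\mathcal M\subset\mathcal A$ such that, for all $(x,y)\in\mathcal A$ and $y^*\in K^+$,
\[
\min_{(x',y')\in\mathcal M}y^*(y')\le y^*(y)+\lambda\|y^*\|
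\min_{(x',y')\in\mathcal M}\big(d(x,x')+\|y-y'\|\big).
\]
\end{corollary}

\begin{proof}
The set $\mathcal A$ is complete for the metric $d(x,x')+\|y-y'\|$, and
$(x,y)\mapsto y$ is $1$--Lipschitz. Apply Theorem \ref{t-lip} with a singleton $M_0$.
\end{proof}

\begin{remark}
{\rm Take $m=1$, $K=\R_+$, $\lambda<1$ and $\mathcal A=\operatorname{epi}f$, with $f$ as
in the Introduction. A point $(\bar x,\bar y)$ of $\mathcal M$ with least second
coordinate satisfies \eqref{evp} with $\lambda/(1-\lambda)$ in place of $\lambda$. So
Corollary \ref{c-prod} is a form of Ekeland's principle for all $y^*\in K^+$ at once,
with one compact set and one perturbation.}
\end{remark}

Theorem \ref{t-lip} fails in infinite dimensions by Example \ref{ex-inf}~(a), and its
gauge is optimal by Remark \ref{r-lin}. Finally, neither the convex hull nor
single-valuedness can be dropped.

\begin{example}\label{ex-lip}
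{\rm Let $Y=\R^2$ and $K=\R^2_+$.

(a) For $j=0,1,\dots$ list the points $2^{-j}(l+1,-l)$, $0\le l\le2^j$, with $l$
increasing for even $j$ and decreasing for odd $j$. This gives a bounded sequence
$(z_n)_{n\ge0}$. If $z_n$ is in the $j$th list, then $\|z_n-z_{n-1}\|\le2^{-j}\sqrt2$.
Every earlier point lies in $2^{-j}\mathbb Z^2$, differs from $z_n$ and has at least
the same coordinate sum; so it exceeds $z_n$ by at least $2^{-j}$ in some coordinate.
Put $s_n:=\sum_{l=1}^n\|z_l-z_{l-1}\|\to\infty$ and $f(s_n):=z_n$. Then $f$ is
$1$--Lipschitz. By \eqref{next}, no compact set verifies (E$_2$) for
$\omega(t)=\lambda t$ with $\lambda<1/\sqrt2$.

(b) Take the points $z_n$ and the gaps $\gamma_n$ from the proof of Theorem
\ref{t-sharp} for $i=1$ and $\omega(t)=t$; then $\sum_n\gamma_n=\infty$. Redefine
$s_n:=\gamma_1+\dots+\gamma_n$ and $\Gamma(s_n):=\conv\{z_0,\dots,z_n\}+K$. This map has
convex values and is $1$--Lipschitz for the Hausdorff distance. By \eqref{next}, no
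compact set verifies (E$_1$) for $\omega(t)=\lambda t$ with $\lambda<1$. Nested convex
sets with nonsummable Hausdorff distances were used for another purpose in
\cite{BDLM}.}
\end{example}

\begin{thebibliography}{99}

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of
\L ojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math.
Soc. 362 (2010), 3319--3363.

\bibitem{BB} H. Brezis, F. E. Browder, A general principle on ordered sets in
nonlinear functional analysis, Adv. Math. 21 (1976), 355--364.

\bibitem{CHRS} G. Crespi, A. H. Hamel, M. Rocca, C. Schrage, Set relations and
approximate solutions in set optimization, arXiv:1812.03300.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant,
Rectifiability of self-contracted curves in the Euclidean space and applications,
J. Geom. Anal. 25 (2015), 1211--1239.

\bibitem{DDD} A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric
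relaxations of self-contracted curves, arXiv:1802.09637.

\bibitem{Eke} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47
(1974), 324--353.

\bibitem{GTZ} A. G\"opfert, Chr. Tammer, C. Z\u alinescu, On the vectorial Ekeland's
variational principle and minimal points in product spaces, Nonlinear Anal. 39
(2000), 909--922.

\bibitem{Ha} T. X. D. Ha, Some variants of the Ekeland variational principle for a
set-valued map, J. Optim. Theory Appl. 124 (2005), 187--206.

\bibitem{Survey} A. H. Hamel, F. Heyde, A. L\"ohne, B. Rudloff, C. Schrage, Set
optimization -- a rather short introduction, in: Set Optimization and Applications --
The State of the Art, Springer, 2015, 65--141.

\bibitem{HamLoh} A. H. Hamel, A. L\"ohne, Minimal element theorems and Ekeland's
principle with set relations, J. Nonlinear Convex Anal. 7 (2006), 19--37.

\bibitem{HZ} A. H. Hamel, C. Z\u alinescu, Minimal element theorems revisited,
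J. Math. Anal. Appl. 486 (2020), 123935; arXiv preprint, May 2018.

\bibitem{HeyLoh} F. Heyde, A. L\"ohne, Solution concepts in vector optimization: a
fresh look at an old story, Optimization 60 (2011), 1421--1440.

\bibitem{Mac} D. Maclagan, Antichains of monomial ideals are finite, Proc. Amer.
Math. Soc. 129 (2001), 1609--1615.

\bibitem{MP} P. Manselli, C. Pucci, Maximum length of steepest descent curves for
quasi-convex functions, Geom. Dedicata 38 (1991), 211--227.

\bibitem{Qiu} J.-H. Qiu, A pre-order principle and set-valued Ekeland variational
principle, J. Math. Anal. Appl. 419 (2014), 904--937.

\bibitem{Rob} S. M. Robinson, An application of error bounds for convex programming
in a linear space, SIAM J. Control 13 (1975), 271--273.

\bibitem{TZ} H. Topalova, N. Zlateva, Simultaneous perturbed minimization of a
convergent sequence of functions, arXiv:2310.19749.

\bibitem{Zas} A. J. Zaslavski, Optimization on Metric and Normed Spaces, Springer,
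New York, 2010.

\bibitem{ZT} E. Zitzler, L. Thiele, Multiobjective evolutionary algorithms: a
comparative case study and the strength Pareto approach, IEEE Trans. Evol. Comput. 3
(1999), 257--271.

\end{thebibliography}

\end{document}
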